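# Non-linear equivalence of feature spaces for equivariant neural networks on homogeneous spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper classifies the feature spaces of equivariant neural networks up to non-linear equivariant maps that almost preserve distances. For linear layers, representation theory decides which feature spaces can be mapped into each other without loss, and every channel counts. We show that non-linear layers obey a coarser rule. Consider two representations whose matrix coefficients vanish at infinity, which includes all features with compact stabilisers. They are related by equivariant bijections with bi-Lipschitz constant arbitrarily close to one if and only if every element of the group $C^*$-algebra has the same rank in both. An inequality of ranks characterises embeddings. It follows that every $SE(2)$-steerable feature space is equivalent to one scalar channel, and that the only invariant of an $SE(3)$ feature type is its highest degree. We also show that on a lattice no finite network of convolutions, activations and relative position attention can reduce the number of channels stably.

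## 1 Introduction

An *equivariant neural network* on a homogeneous space $G/H$ is specified by its feature spaces and by the layers between them. The feature spaces are induced representations $\mathcal I_\rho$. Choosing the types $\rho$, and the number of channels of each type, is the main design decision in a steerable architecture (Weiler et al., 2018; Weiler & Cesa, 2019).

For *linear* layers the consequences of this choice are understood. Such layers are convolutions with steerable kernels (Kondor & Trivedi, 2018; Cohen et al., 2019), and Schur's lemma determines how much information they can carry from one feature space to another.

Nyholm et al. (2025) set out to extend this representation theory to *non-linear* layers such as attention. They show that every equivariant operator can be written as

$$[\Phi f](g)=\int_G\hat\omega(g^{-1}f,g')\,\mathrm dg' \tag{1}$$

with a possibly distributional integrand. This describes an operator once it is given, as do the approximation theorems of Kumagai & Sannai (2020) and Yarotsky (2022). It does not say which operators exist between two given feature spaces. Questions of that kind have been studied for piecewise linear maps between finite-dimensional representations (Gibson et al., 2024; Aiello, 2026).

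Here we determine exactly when one feature space can be mapped into, or onto, another by non-linear equivariant layers of arbitrarily small distortion. Table 1 shows the answer in common settings.

| Space | Group | What non-linear equivalence remembers |
|---|---|---|
| $\mathbb Z^d$ | translations | nothing |
| $\mathbb R^d$ | $\mathbb R^d\rtimes H$, $H$ finite | nothing |
| $\mathbb R^2$ | $SE(2)$ | nothing |
| $\mathbb R^2$ | $E(2)$ | which parities occur |
| $\mathbb R^3$ | $SE(3)$ | the highest degree $\ell$ |
| $\mathbb R^{1,3}$, scalar fields | Poincaré group | nothing |
| $\mathbb R^d$, scalar fields | similarities | the number of channels |
| $G/H$ | compact $G$ | the linear equivalence class |

*Table 1: Complete invariants of non-zero feature spaces. "Nothing" means that all of them are equivalent to one scalar channel.*

### 1.1 Motivation from machine learning

Suppose that we want to store a two-channel signal $(f_1,f_2)$ on $\mathbb Z$ in one channel. Interleaving the samples, as in a pixel shuffle (Shi et al., 2016), loses nothing but turns a shift by one into a shift by two. Adding $f_1$ to a copy of $f_2$ delayed by $N$ steps is equivariant, but it confuses signals longer than $N$. No convolution avoids both defects, since at each frequency it is a $1\times2$ matrix.

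We will see that a non-linear layer avoids both. It is an exactly equivariant bijection on all signals of finite energy, and it changes distances by as small a factor as we like. The reason is that a signal of finite energy correlates strongly with only boundedly many translates of a filter. A layer that looks at its input can locate these translates and move their content to unused filters.

On the other hand, vector fields on $\mathbb R^3$ cannot be stored this accurately even in infinitely many scalar fields. This leads to the question:

> *Which properties of a feature type still matter when layers may be non-linear?*

### 1.2 Motivation from mathematics

Linear representations can be conjugate by a homeomorphism without being linearly equivalent (Cappell & Shaneson, 1981). Without a group, bi-Lipschitz equivalent separable Banach spaces need not be isomorphic (OpenAI, 2026). For compact groups, Ferenczi et al. (2025) prove equivariant linearisation results in the Lipschitz category. For infinite discrete groups, the number of channels is the von Neumann dimension, whose invariance under *linear* isomorphisms extends even beyond Hilbert spaces (Hayes, 2014).

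The result closest to ours is Voiculescu's theorem (1976), in the form given by Hadwin (1981). Two representations of a separable $C^*$-algebra have the same rank function exactly when there are linear maps between them that are *exactly* unitary and *approximately* equivariant. We prove that the same invariant governs non-linear bijections that are *approximately* isometric and *exactly* equivariant. In particular, von Neumann dimension over an infinite group is not a bi-Lipschitz invariant, and the bilateral shift is bi-Lipschitz conjugate to its own square.

The proof uses Voiculescu's theorem and adapts several known ideas:

- averaging over nested cut-offs, as for quasicentral approximate units (Arveson, 1977);
- convolutional sparse coding (Zeiler et al., 2010);
- rotations that vary slowly with the scale (John, 1961; Ives & Preiss, 2000);
- Elliott's approximate intertwining (see Rørdam, 2002).

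The new ingredient is a construction of exactly equivariant, almost rigid vector fields from approximate coincidences of matrix coefficients.

### 1.3 Summary of results

- We classify representations whose matrix coefficients vanish at infinity up to almost isometric equivariant bijections and embeddings (Theorem 3.1). The group can be any second countable locally compact group.
- We prove that the number of channels is either fully remembered or fully forgotten (Corollary 5.1). We also compute the classification for all Euclidean steerable features (Theorem 5.3).
- We show that encoding degree $\ell$ fields on $\mathbb R^3$ by scalar fields costs a distortion of at least $\sqrt\ell+\sqrt{\ell+1}$ (Proposition 5.5).
- We show that on $\mathbb Z^d$ the usual layers cannot reduce the number of channels with any finite distortion, at any depth or width (Proposition 5.6).

### 1.4 Outline

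Section 2 collects definitions and two results from operator algebras. Section 3 states the classification and reduces it to an absorption theorem, which is proved in Section 4. Section 5 treats known architectures and Section 6 concludes. The appendix proves a lemma on matrix coefficients.

## 2 Mathematical preliminaries

Throughout, $G$ is a second countable locally compact group with identity $e$. Integrals over $G$ use a left Haar measure, and $|K|$ denotes the measure of $K$.

### 2.1 Feature spaces

A *representation* is a strongly continuous action of $G$ by linear isometries on a separable real Hilbert space. For a closed subgroup $H$ with a representation $(\rho,V_\rho)$, the *feature space* $\mathcal I_\rho$ is the induced representation on square integrable fields over $G/H$. If $G/H$ has no invariant measure, the action includes the usual square root of the Jacobian. We write $\mathcal H^c$ for the direct sum of $c\le\infty$ copies, or *channels*, of $\mathcal H$.

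**Definition 2.1** ($C_0$ representation). A representation is $C_0$ if all matrix coefficients $g\mapsto\langle gf,f'\rangle$ vanish at infinity.

This property passes to subrepresentations and countable direct sums.

**Lemma 2.2.** *The feature space $\mathcal I_\rho$ is $C_0$ if $H$ is compact. It is also $C_0$ if $G=\mathbb R^d\rtimes H$ for a closed subgroup $H\le GL(d)$.*

*Proof.* By density we may take $f,f'$ bounded and compactly supported. If $H$ is compact, the coefficient has compact support. In the second case, let a ball $O$ contain both supports and let $s_i$ be the singular values of $h$. The coefficient at $(t,h)$ is bounded by a constant times

$$|\det h|^{-1/2}\operatorname{vol}\big((hO+t)\cap O\big)\le C\prod_i\min(s_i,s_i^{-1})^{1/2}.$$

This tends to zero as $h$ leaves compact sets. For $h$ in a compact set, the coefficient vanishes when $t$ is large. ∎

### 2.2 Non-linear equivalence

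A map $\Phi$ is *$L$-bi-Lipschitz* if $L^{-1}\|f-f'\|\le\|\Phi f-\Phi f'\|\le L\|f-f'\|$ for all $f,f'$.

**Definition 2.3** (Non-linear embedding and equivalence). We write $\mathcal H\precsim\mathcal K$ if for every $L>1$ there is an equivariant $L$-bi-Lipschitz map $\mathcal H\to\mathcal K$. We write $\mathcal H\approx\mathcal K$ if these maps can be chosen bijective.

Both relations are transitive, and $\approx$ is symmetric.

### 2.3 The rank function

A function $a\in L^1(G)$ acts on the complexification $\mathcal H_{\mathbb C}$ by $a_{\mathcal H}f=\int a(g)\,gf\,\mathrm dg$. This extends to a non-degenerate representation of the group $C^*$-algebra $C^*(G)$, in which $L^1(G)$ is dense.

**Definition 2.4** (Rank function). For $a\in C^*(G)$, let $\operatorname{rk}_{\mathcal H}(a)\in\{0,1,\dots,\infty\}$ be the rank of $a_{\mathcal H}$. Let $I_{\mathcal H}$ be the closed ideal of all $a$ for which $a_{\mathcal H}$ is compact.

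The rank function determines this ideal. Indeed, $a\in I_{\mathcal H}$ exactly when $(a^*a-t)_+$ has finite rank for every $t>0$.

**Theorem 2.5** (Voiculescu, 1976; see Davidson, 1996, §II.5). *Let $\mathcal A$ be a separable $C^*$-algebra of operators on a separable complex Hilbert space $\mathcal V$, containing the identity. Let $\theta$ be a unital representation of $\mathcal A$ on a separable Hilbert space $\mathcal W$ that vanishes on the compact operators in $\mathcal A$. Then there are unitaries $U_n:\mathcal V\oplus\mathcal W\to\mathcal V$ such that $\|U_n(T\oplus\theta(T))-TU_n\|\to0$ for all $T\in\mathcal A$.*

**Theorem 2.6** (see Arveson, 1976, §1.4). *Every non-degenerate representation of a $C^*$-algebra of compact operators is a direct sum of irreducible ones. For each irreducible representation, the algebra contains a projection whose rank in any representation is the multiplicity of that irreducible.*

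## 3 Feature spaces up to non-linear equivalence

Our main result is the following.

**Theorem 3.1** (Classification). *Let $\mathcal H$ and $\mathcal K$ be $C_0$ representations of $G$. Then*

$$\mathcal H\precsim\mathcal K\iff\operatorname{rk}_{\mathcal H}\le\operatorname{rk}_{\mathcal K},\qquad\qquad \mathcal H\approx\mathcal K\iff\operatorname{rk}_{\mathcal H}=\operatorname{rk}_{\mathcal K}.$$

*Remark 3.2.* The statement is sharp in three ways.

1. One cannot take $L=1$, because an isometry between Hilbert spaces is affine.
2. One cannot ask for differentiability at $0$, because the derivative would be a linear intertwiner that is bounded below.
3. One cannot drop the $C_0$ hypothesis. For $G=\mathbb Z$, the representations $\ell^2(\mathbb Z)$ and $\mathbb R\oplus\ell^2(\mathbb Z)$ have the same rank function, but only the second has non-zero fixed points.

The substance of the proof lies in the next theorem, which we prove in Section 4.

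**Theorem 3.3** (Absorption). *Let $\mathcal H,\mathcal K$ be $C_0$ representations such that $a_{\mathcal H}=0$ for all $a\in I_{\mathcal K}$. Then $\mathcal H\oplus\mathcal K\approx\mathcal K$.*

*Proof of Theorem 3.1.* **Necessity.** Let $\Phi_n:\mathcal H\to\mathcal K$ be equivariant and $L_n$-bi-Lipschitz, with $L_n\to1$. Subtracting the fixed vector $\Phi_n(0)$, we may assume $\Phi_n(0)=0$. Equivariance and polarisation give

$$\sup_g|\langle g\Phi_nx,\Phi_ny\rangle-\langle gx,y\rangle|\le(L_n^2-1)(\|x\|+\|y\|)^2.$$

Set $\Phi_n(x+iy)=\Phi_nx+i\Phi_ny$. For $z,w\in\mathcal H_{\mathbb C}$ we obtain

$$\langle a_{\mathcal K}\Phi_nz,\Phi_nw\rangle\to\langle a_{\mathcal H}z,w\rangle,$$

first for $a\in L^1(G)$ and then, by density, for $a\in C^*(G)$. If $\operatorname{rk}_{\mathcal H}(a)\ge r$, some $r\times r$ matrix $(\langle a_{\mathcal H}z_i,w_j\rangle)$ is invertible. The corresponding matrix for $a_{\mathcal K}$ is then invertible for large $n$, so $\operatorname{rk}_{\mathcal K}(a)\ge r$. For bijections, apply the same argument to the inverses.

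**Sufficiency.** Suppose that $\operatorname{rk}_{\mathcal H}\le\operatorname{rk}_{\mathcal K}$ and put $I=I_{\mathcal K}$. This ideal is stable under complex conjugation and left translation. Hence the closed span of $I\mathcal H_{\mathbb C}$ is the complexification of a subrepresentation $\mathcal H_1$, and $I$ annihilates its orthogonal complement $\mathcal H_0$. Decompose $\mathcal K=\mathcal K_1\oplus\mathcal K_0$ in the same way.

Since $a_{\mathcal K}=0$ implies $a_{\mathcal H}=0$, both $(\mathcal H_1)_{\mathbb C}$ and $(\mathcal K_1)_{\mathbb C}$ are non-degenerate representations of the algebra of compact operators $\{a_{\mathcal K}:a\in I\}$. On these spaces $I$ and $G$ have the same intertwiners and closed invariant subspaces. By Theorem 2.6, both are direct sums of irreducible representations of $G$, and the first is contained in the second.

Over $\mathbb R$, an irreducible complex representation has a commutant of dimension at most four, so it is a finite sum of real irreducibles. As real representations, the two complexifications are $\mathcal H_1^2$ and $\mathcal K_1^2$. Halving multiplicities shows that $\mathcal H_1$ is linearly contained in $\mathcal K_1$. Thus $\mathcal H$ is linearly contained in $\mathcal H_0\oplus\mathcal K$, and $\mathcal H_0\oplus\mathcal K\approx\mathcal K$ by Theorem 3.3.

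If the rank functions are equal, then $I_{\mathcal H}=I_{\mathcal K}$ and the same argument gives $\mathcal H_1\cong\mathcal K_1$. Two applications of Theorem 3.3 yield

$$\mathcal K\approx\mathcal H_0\oplus\mathcal K_1\oplus\mathcal K_0\cong\mathcal H\oplus\mathcal K_0\approx\mathcal H.\qquad∎$$

## 4 Constructing non-linear equivariant maps

We obtain the map in Theorem 3.3 as an infinite composition of flows. Each flow rotates one finite filter bank into another that has almost the same correlations.

In Sections 4.1–4.3 we fix a $C_0$ representation $\mathcal L$ with closed unit ball $B$, a finite-dimensional Euclidean space $E$, and linear isometries $D_n:E\to\mathcal L$, the filter banks. We assume that the Gram functions

$$\Gamma_n(g)=D_n^*\,g\,D_n\in\operatorname{End}(E)$$

converge uniformly on $G$ to a function $\Gamma$. They are then equicontinuous, and they vanish at infinity uniformly in $n$. We usually drop $n$ from the notation. The maps below depend on $n$, but **all constants and numerical parameters are independent of $n$**.

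For $f\in\mathcal L$ and a finite $E$-valued measure $\mu$ on $G$, define analysis and synthesis by

$$[Af](g)=D^*g^{-1}f,\qquad S\mu=\int_G gD\,\mathrm d\mu(g).$$

We identify integrable functions with measures. Both operators are equivariant for left translation. They satisfy $\|Af\|_\infty\le\|f\|$ and $\langle S\mu,f\rangle=\int\langle Af,\mathrm d\mu\rangle$.

Given $f,f'\in B$ and a map $F$ on $B$, we write

$$u=f-f',\qquad \Delta F=F(f)-F(f').$$

### 4.1 Sparse codes

**Lemma 4.1.** *For each $\delta>0$ there is a constant $C_\delta$ such that $|\{g:|Af(g)|>\delta\}|\le C_\delta$ for all $f\in B$.*

*Proof.* Choose a symmetric compact set $K\ni e$ outside which $\|\Gamma_n\|\le\delta^2/2$ for all $n$. Let $g_1,\dots,g_s$ lie in the set in question, with $g_i^{-1}g_j\notin K$ for $i\ne j$. Choose unit vectors $v_i\in E$ with $\langle f,g_iDv_i\rangle>\delta$. Then

$$s^2\delta^2\le\Big\|\sum_i g_iDv_i\Big\|^2\le s+s^2\delta^2/2,$$

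so $s\le2/\delta^2$. For a maximal such family, the sets $g_iK$ cover the set. We can therefore take $C_\delta=2|K|/\delta^2$. ∎

**Definition 4.2** (Codes and masks). A *code* with constant $C\ge1$ is an equivariant map $\psi$ from $B$ to the continuous $E$-valued functions on $G$ such that

$$\psi(0)=0,\qquad|\{\psi(f)\ne0\}|\le C,\qquad\|\Delta\psi\|_\infty\le C\|u\|.$$

A *mask* is defined in the same way, with values in $[0,1]$.

Codes and masks satisfy

$$\|\Delta\psi\|_1,\ \|\Delta\psi\|_2\le2C^2\|u\|. \tag{2}$$

The next lemma produces a code whose residual barely responds to changes of the input in the region selected by a mask.

**Lemma 4.3.** *Let $m$ be a mask with constant $C$, and let $\lambda,\delta>0$ satisfy $\tau:=2C^2\lambda\delta\le1$. There is a code $\psi$, with constant depending only on $C,\lambda,\delta$, whose residual $r(f)=f-S\psi(f)$ has the following properties:*

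1. $\|r(f)\|^2+\lambda\int(|Ar(f)|-\delta)_+^2\le\langle f,r(f)\rangle$, *and hence* $\|r(f)\|\le\|f\|$;
2. $\psi(f)$ *vanishes wherever both* $m(f)=0$ *and* $|Ar(f)|\le\delta$;
3. $\|\Delta r\|\le2\|u\|$ *and* $\langle\Delta r,S\Delta\psi\rangle\ge-2\tau\|u\|^2$;
4. $\int m(f)\,|A\Delta r|^2\le\|u\|^2/\lambda$.

*Proof.* Fix $f\in B$ and write $m=m(f)$. Consider the functional

$$r\mapsto\|f-r\|^2+\lambda\int_G\Big(m|Ar|^2+(1-m)(|Ar|-\delta)_+^2\Big)$$

on $\mathcal L$. It is finite by Lemma 4.1 and lower semicontinuous by Fatou's lemma. It is also strictly convex and coercive. It therefore has a unique minimiser $r(f)$, which is equivariant in $f$.

Let $s(b)=(1-\delta/|b|)_+\,b$ be the gradient of $\frac12(|b|-\delta)_+^2$. This map is monotone and 1-Lipschitz, and $|b-s(b)|\le\delta$. Along any segment in $\mathcal L$, the integrand has bounded derivative and vanishes outside one set of finite measure. We may thus differentiate under the integral sign. With $b=Ar(f)$ we obtain $f=r(f)+S\psi(f)$, where

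$$\psi(f)=\lambda\big(mb+(1-m)s(b)\big).$$

This gives (2) of the lemma. Pairing the equation with $r(f)$ gives (1), since $\langle\psi(f),b\rangle\ge\lambda(|b|-\delta)_+^2$ pointwise.

Let $m',b'$ be the corresponding objects for $f'$. Then

$$\Delta\psi=\lambda\big(m(b-b')+(1-m)(s(b)-s(b'))\big)+\lambda(m-m')(b'-s(b')). \tag{3}$$

Pair this with $b-b'=A\Delta r$ and integrate. Monotonicity of $s$, together with the bound $\|m-m'\|_1\le2C^2\|u\|$, gives

$$\langle S\Delta\psi,\Delta r\rangle\ge\lambda\int m|A\Delta r|^2-\tau\|u\|\|\Delta r\|.$$

Since $S\Delta\psi=u-\Delta r$ and $\tau\le1$, it follows that

$$\|\Delta r\|^2+\lambda\int m|A\Delta r|^2\le2\|u\|\|\Delta r\|.$$

The last two inequalities prove properties 3 and 4. Finally, $|\{\psi(f)\neq0\}|\le C+C_\delta$, and equation (3) gives $\|\Delta\psi\|_\infty\le\lambda(2+\delta C)\|u\|$. Hence $\psi$ is a code. ∎

### 4.2 Almost rigid vector fields

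Now assume that $J\in\operatorname{End}(E)$ satisfies

$$J^*=-J,\qquad J^3=-J,\qquad J\Gamma(g)=\Gamma(g)J\quad\text{for all }g\in G. \tag{4}$$

The operator $J$ need not commute with any $\Gamma_n$. Consequently the rule $Dv\mapsto DJv$ need not extend to a skew-adjoint intertwiner of $\mathcal L$. The next proposition provides a non-linear substitute.

**Proposition 4.4.** *Let $\varepsilon,\gamma>0$. For all large $n$ there is an equivariant 4-Lipschitz map $Y:B\to\mathcal L$ with $Y(0)=0$ such that*

$$|\langle\Delta Y,u\rangle|\le\varepsilon\|u\|^2\quad(f,f'\in B),\qquad\|Y(Dv)-DJv\|\le2\sqrt\gamma\quad(|v|\le1).$$

*Proof.* Choose an integer $N$ with $14/\sqrt N\le\varepsilon$. Since $\|gD_n-D_n\|^2\le2\|1-\Gamma_n(g)\|$, there is a compact neighbourhood $U$ of $e$ on which $\|gD_n-D_n\|\le\gamma$ for all $n$.

**Step 1: nested codes.** We construct codes $\psi_1,\dots,\psi_{N+1}$, starting from the mask $m_1=0$. Given $m_k$, choose $\lambda_k$ so large that $\lambda_k\gamma^2|U|>1$. If $k>1$, we also require

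$$\sqrt{2/\lambda_k}\,\|\Delta\psi_{k-1}\|_2\le\|u\|/N,$$

which is possible by equation (2). Next choose $\delta_k\le\gamma$ so small that the number $\tau$ in Lemma 4.3 is at most $1/(2N)$. Let $\psi_k$ and $r_k$ be the resulting code and residual, and put

$$w_k(f)=\max_{j\le k}\frac{|Ar_j(f)|}{\delta_j},\qquad m_{k+1}(f)=\min\big(1,(2^kw_k(f)-1)_+\big).$$

Each $r_j$ is 2-Lipschitz and maps $B$ to $B$, so $m_{k+1}$ is a mask by Lemma 4.1.

At a point where $\psi_k(f)\ne0$, either $|Ar_k(f)|>\delta_k$ or $m_k(f)\ne0$. In both cases $w_k(f)>2^{1-k}$. Therefore

$$m_{k+1}(f)=1\quad\text{wherever }\psi_k(f)\ne0. \tag{5}$$

We define

$$Y(f)=\frac1N\sum_{k=1}^NSJ\psi_k(f).$$

**Step 2: increments are almost orthogonal.** Put $q_k=S\Delta\psi_k=u-\Delta r_k$ and $z_k=SJ\Delta\psi_k$. By (5), we have $m_{k+1}(f)+m_{k+1}(f')\ge1$ wherever $\Delta\psi_k\neq0$. Apply Cauchy–Schwarz, and use property 4 of Lemma 4.3 for both orders of $f,f'$. This gives

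$$|\langle q_k,\Delta r_{k+1}\rangle|,\ |\langle z_k,\Delta r_{k+1}\rangle|\le\int|\Delta\psi_k|\,|A\Delta r_{k+1}|\le\frac{\|u\|^2}N. \tag{6}$$

Expanding the square shows that

$$\|q_{k+1}-q_k\|^2=\langle u,q_{k+1}-q_k\rangle+2\langle\Delta r_{k+1},q_k\rangle-\langle\Delta r_k,q_k\rangle-\langle\Delta r_{k+1},q_{k+1}\rangle.$$

By (6) and property 3, the last three terms add up to at most $4\|u\|^2/N$. The first term telescopes, and $\|q_{N+1}-q_1\|\le4\|u\|$. Hence

$$\sum_{k=1}^N\|q_{k+1}-q_k\|^2\le8\|u\|^2. \tag{7}$$

**Step 3: choosing $n$.** On finite $E$-valued measures consider the bilinear form

$$Q(\mu,\mu')=\iint\big\langle\mathrm d\mu(g),\Gamma(g^{-1}g')\,\mathrm d\mu'(g')\big\rangle.$$

With $\eta_n=\|\Gamma_n-\Gamma\|_\infty$, we have $|\langle S\mu,S\mu'\rangle-Q(\mu,\mu')|\le\eta_n\|\mu\|_1\|\mu'\|_1$. Letting $n\to\infty$ shows that $Q$ is symmetric and positive semidefinite.

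By (4), $J$ is skew for $Q$, and $-J^2$ is a $Q$-symmetric idempotent. Thus $Q(J\mu,\mu)=0$ and $Q(J\mu,J\mu)\le Q(\mu,\mu)$. Consequently

$$|\langle SJ\mu,S\mu\rangle|\le\eta_n\|\mu\|_1^2,\qquad\|SJ\mu\|^2\le\|S\mu\|^2+2\eta_n\|\mu\|_1^2. \tag{8}$$

Apply this to $\mu=\Delta\psi_k$. The constants of our finitely many codes do not depend on $n$, and $\|q_k\|\le3\|u\|$. For large $n$ we therefore have

$$|\langle z_k,q_k\rangle|\le\|u\|^2/N,\qquad\|z_k\|\le4\|u\|.$$

In particular $Y$ is 4-Lipschitz. Now write $u=\Delta r_{k+1}+(q_{k+1}-q_k)+q_k$ and use (6) and (7):

$$|\langle\Delta Y,u\rangle|\le\frac{2\|u\|^2}N+\frac{4\|u\|}N\sum_{k=1}^N\|q_{k+1}-q_k\|\le\Big(\frac2N+4\sqrt{\frac8N}\Big)\|u\|^2\le\varepsilon\|u\|^2.$$

**Step 4: values on the filter bank.** Let $f=Dv$ with $|v|\le1$, and put $r=r_k(f)$. By property 1,

$$\|r\|^2\le\langle Dv,r\rangle\le|Ar(e)|.$$

On $U$ the function $Ar$ differs from $Ar(e)$ by at most $\gamma$. If $|Ar(e)|>3\gamma$, the left side of property 1 would be at least $\lambda_k\gamma^2|U|>1$, which is impossible. So $\|r\|^2\le3\gamma$.

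Let $\mu$ be $\psi_k(f)$ minus the point mass $v$ at $e$. Then $S\mu=-r$, and $\|\mu\|_1$ is bounded by a constant. For large $n$, (8) gives $\|SJ\psi_k(f)-DJv\|^2\le4\gamma$. Averaging over $k$ completes the proof. ∎

*Remark 4.5.* Suppose that $\mathcal L$ is a feature space and that the filters $Dv$ are bounded continuous Mackey functions. Then $Y$ has the form (1), with the ordinary function

$$\hat\omega(f,g')=\frac1N\sum_{k=1}^N\big[DJ\,\psi_k(f)(g')\big](g'^{-1})$$

as integrand. The region of integration is selected by the input, as in sparse attention. Its measure is bounded, but it need not lie in a fixed compact set.

### 4.3 From vector fields to invertible layers

**Proposition 4.6.** *Assume (4) and let $\varepsilon>0$. For all large $n$ there is an equivariant $\exp(\varepsilon)$-bi-Lipschitz bijection $R$ of $\mathcal L$ such that*

$$\|R(Dv)-D\exp(\tfrac\pi2J)v\|\le\varepsilon\qquad(|v|\le1).$$

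*Proof.* Put $\varepsilon_0=\varepsilon/8$ and $s_0=\exp(-1/\varepsilon_0)$. Take $Y$ from Proposition 4.4 with parameters $\varepsilon_0$ and $\gamma$, where $\pi\sqrt\gamma\exp(\varepsilon)\le\varepsilon s_0$.

The function $\chi(s)=\min\big(1,(\varepsilon_0\log(1/s))_+\big)$ equals $1$ for $s\le s_0$ and $0$ for $s\ge1$. Set $Z(f)=\chi(\|f\|)Y(f)$ on $B$, and $Z=0$ elsewhere. For $0<\|f'\|\le\|f\|\le1$ we have

$$\|\Delta Z-\chi(\|f\|)\Delta Y\|\le\varepsilon_0\log\frac{\|f\|}{\|f'\|}\cdot4\|f'\|\le4\varepsilon_0\|u\|.$$

Hence $Z$ is Lipschitz on $B$ and satisfies $|\langle\Delta Z,u\rangle|\le5\varepsilon_0\|u\|^2$ there. Cutting a segment where it crosses the unit sphere extends both statements to all of $\mathcal L$.

The flow $\phi_t$ of $Z$ therefore exists for all $t\in\mathbb R$ and consists of equivariant bijections. Differentiating $\|\phi_tf-\phi_tf'\|^2$ shows that $\phi_t$ is $\exp(5\varepsilon_0|t|)$-bi-Lipschitz. In particular $\phi_{\pi/2}$ is $\exp(\varepsilon)$-bi-Lipschitz.

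For $|v|\le s_0$, the curve $y(t)=D\exp(tJ)v$ satisfies $\|\dot y-Z(y)\|\le2\sqrt\gamma$. Gronwall's inequality gives

$$\|\phi_{\pi/2}(Dv)-y(\pi/2)\|\le\pi\sqrt\gamma\exp(\varepsilon)\le\varepsilon s_0.$$

Thus $R(f)=s_0^{-1}\phi_{\pi/2}(s_0f)$ has the required properties. ∎

### 4.4 Proof of the absorption theorem

The filter banks come from the following linear statement, proved in Appendix A.

**Lemma 4.7.** *Under the hypotheses of Theorem 3.3, let $E_0\subset\mathcal H$ and $F\subset\mathcal K$ be finite-dimensional subspaces. There are linear isometries $V_n:E_0\to\mathcal K$, with range orthogonal to $F$, such that*

$$\langle gV_nx,V_nx'\rangle\to\langle gx,x'\rangle,\qquad\langle gV_nx,y\rangle\to0$$

*uniformly in $g\in G$, for all $x,x'\in E_0$ and $y\in F$.*

*Proof of Theorem 3.3.* Put $\mathcal L=\mathcal H\oplus\mathcal K$. We claim that for every finite set $\mathcal P\subset\mathcal L$ and every $\varepsilon>0$, there is an equivariant $\exp(\varepsilon)$-bi-Lipschitz bijection $R$ of $\mathcal L$ with

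$$\operatorname{dist}(Rp,\mathcal K)\le\varepsilon,\qquad\|Rp-p\|\le2\operatorname{dist}(p,\mathcal K)+\varepsilon\qquad(p\in\mathcal P). \tag{9}$$

After conjugating by a dilation and decreasing $\varepsilon$, we may assume that $\mathcal P\subset B$. Choose finite-dimensional $E_0\subset\mathcal H$ and $F\subset\mathcal K$ with $\mathcal P\subset E_0\oplus F$. On $E=E_0\oplus E_0\oplus F$ define

$$D_n(x,x',y)=x+V_nx'+y,\qquad J(x,x',y)=(-x',x,0).$$

By Lemma 4.7, the Gram functions converge uniformly to a block diagonal function whose first two blocks agree. So (4) holds. Proposition 4.6 gives a map $R$ that sends each $p=x+y\in\mathcal P$ to within $\varepsilon$ of $V_nx+y\in\mathcal K$. This proves (9).

Now fix $\varepsilon>0$ and put $\varepsilon_k=2^{-k}\varepsilon$. Choose a dense sequence $(p_k)$ in $\mathcal L$, and a sequence $(y_k)$ in $\mathcal K$ all of whose tails are dense. Starting from $\Phi_0=\mathrm{id}$ and $\mathcal P_0=\emptyset$, define

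$$\mathcal P_k=\mathcal P_{k-1}\cup\{p_k,\Phi_{k-1}^{-1}y_k\},\qquad\Phi_k=R_k\circ\Phi_{k-1}.$$

Here $R_k$ satisfies (9) for the set $\Phi_{k-1}(\mathcal P_k)$ and the number $\varepsilon_k$. Every $\Phi_k$ is an equivariant $\exp(\varepsilon)$-bi-Lipschitz bijection of $\mathcal L$.

For $p\in\mathcal P_k$ and $l\ge k$, the inequalities (9) give

$$\operatorname{dist}(\Phi_lp,\mathcal K)\le\varepsilon_l,\qquad\|\Phi_{l+1}p-\Phi_lp\|\le3\varepsilon_l.$$

So $\Phi_l$ converges on a dense set, and hence everywhere. The limit $\Phi$ is equivariant, is $\exp(\varepsilon)$-bi-Lipschitz, and takes values in $\mathcal K$.

For $p=\Phi_{k-1}^{-1}y_k$, the second inequality in (9) gives $\|\Phi_kp-y_k\|\le\varepsilon_k$. Hence $\|\Phi p-y_k\|\le7\varepsilon_k$, and the image of $\Phi$ is dense in $\mathcal K$. The image is also complete, so $\Phi$ is onto. ∎

## 5 Consequences for known equivariant architectures

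### 5.1 $G$-CNNs and the number of channels

**Corollary 5.1.** *For a non-zero $C_0$ representation $\mathcal H$, exactly one of the following holds.*

1. *The rank function takes only the values $0$ and $\infty$, and $\mathcal H^c\approx\mathcal H$ for all $1\le c\le\infty$.*
2. *Some rank is finite and non-zero, and $\mathcal H^c\precsim\mathcal H^{c'}$ only if $c\le c'$.*

*Proof.* Apply Theorem 3.1 to $\operatorname{rk}_{\mathcal H^c}=c\operatorname{rk}_{\mathcal H}$. ∎

**Example 5.2.** The range of $a_{\mathcal H}$ is invariant under every operator that commutes with $G$. So the first case holds whenever these operators have no common non-zero finite-dimensional invariant subspace. Two instances are:

- the $G$-CNN features $L^2(G)$ of any non-compact group, since right translations tend weakly to zero;
- scalar fields under the Poincaré group, since the unitary group generated by the wave operator has no eigenvectors.

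The second case holds for compact $G$ and finite-dimensional $\rho$. There the ranks of the isotypic projections recover all multiplicities.

It also holds for scalar fields under the similarity group, where $H=\mathbb R_{>0}\times O(d)$. To see this, average over $H$ with a compactly supported continuous weight, and then apply a smooth Fourier multiplier with compact support in $\mathbb R^d\setminus\{0\}$. The group $H$ is transitive on $\mathbb R^d\setminus\{0\}$ with compact stabilisers. So the resulting operator has a bounded, compactly supported kernel in frequency space, and it is compact.

### 5.2 Euclidean steerable CNNs

Let $G=\mathbb R^d\rtimes H$, with $d\ge1$ and $H\le O(d)$ closed. Let $M\le H$ be the stabiliser of a generic vector.

By the principal orbit theorem (Bredon, 1972), almost all of $\mathbb R^d$ is covered by countably many open *tubes* $H\Sigma$. Here $\Sigma$ is a submanifold fixed pointwise by $M$, and $(kM,s)\mapsto ks$ is a diffeomorphism $H/M\times\Sigma\to H\Sigma$. We write $\operatorname{Irr}_M(\rho)$ for the *set* of complex irreducible representations of $M$ that occur in $\rho$.

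**Theorem 5.3.** *We have $\mathcal I_\rho\precsim\mathcal I_\sigma$ if and only if $\operatorname{Irr}_M(\rho)\subset\operatorname{Irr}_M(\sigma)$. We have $\mathcal I_\rho\approx\mathcal I_\sigma$ if and only if these sets are equal.*

*Proof.* The unitary group generated by the Laplacian commutes with $G$ and has no eigenvectors. So all ranks are $0$ or $\infty$. By Theorem 3.1, it remains to show that the inclusion of sets holds exactly when every $a\in C^*(G)$ that annihilates $\mathcal I_\sigma$ also annihilates $\mathcal I_\rho$. We complexify and work with Fourier transforms.

Suppose that the inclusion holds. An $M$-intertwiner $T:V_\rho\to V_\sigma$ defines a multiplier that equals $\sigma(k)T\rho(k)^{-1}$ at the point $ks$ of a tube and vanishes outside the tube. This multiplier is a linear intertwiner $\mathcal I_\rho\to\mathcal I_\sigma$. Some countable family of maps $T$ has no common kernel, so these multipliers have none. If $a$ annihilates $\mathcal I_\sigma$, each multiplier annihilates $a\mathcal I_\rho$. Hence $a\mathcal I_\rho=0$.

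Conversely, let $\nu$ occur in $\rho|_M$ but not in $\sigma|_M$. The algebra $C^*(G)=C_0(\mathbb R^d)\rtimes H$ contains $C_c(\mathbb R^d\times H)$, which acts on $\mathcal I_\rho$ by

$$[a\hat f](\xi)=\int_Ha(\xi,h)\rho(h)\hat f(h^{-1}\xi)\,\mathrm dh.$$

Choose a non-zero continuous $v:H\to V_\nu$ with $v(kl)=\nu(l)^{-1}v(k)$ for $l\in M$, and a non-zero real $\beta\in C_c(\Sigma)$. Define

$$a(ks,h)=\beta(s)\langle v(k),v(h^{-1}k)\rangle$$

on the tube, and $a=0$ elsewhere. For continuous $\hat f$, put $F_s(k)=\rho(k)^{-1}\hat f(ks)$. Then

$$\rho(k)^{-1}[a\hat f](ks)=\beta(s)\,T_sv(k),\qquad T_sx=\int_H\langle x,v(k')\rangle F_s(k')\,\mathrm dk'.$$

Since $F_s(kl)=\rho(l)^{-1}F_s(k)$, the map $T_s$ is an $M$-intertwiner $V_\nu\to V_\rho$. With $\sigma$ in place of $\rho$ it must vanish, so $a$ annihilates $\mathcal I_\sigma$. For $\rho$, embed $V_\nu$ in $V_\rho$ and take $F_s=\beta(s)v$. Then $a\hat f\ne0$. ∎

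**Example 5.4.**

- If $H$ is finite, or if $G=SE(2)$, then $M$ is trivial. Every non-zero feature space is equivalent to one scalar field. In particular $L^2(\mathbb R^2)\approx L^2(SE(2))$, so images can be lifted to the group by a *bijective* layer.
- For $E(2)$, the group $M$ is generated by a reflection. There are three classes: even, odd and mixed.
- For $SE(3)$ we have $M=SO(2)$, and the representation of degree $\ell$ contains the weights $-\ell,\dots,\ell$. Two finite-dimensional types are equivalent exactly when their highest degrees agree.

### 5.3 The cost of scalar features in three dimensions

The last obstruction can be made quantitative. The invariant behind it is helicity.

**Proposition 5.5.** *Let $G=SE(3)$, let $\rho$ be irreducible of degree $\ell\ge1$, and let $c\le\infty$. Suppose that $\Phi:\mathcal I_\rho\to L^2(\mathbb R^3)^c$ is equivariant and satisfies*

$$\|f-f'\|\le\|\Phi f-\Phi f'\|\le C\|f-f'\|.$$

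*Then $C\ge\sqrt\ell+\sqrt{\ell+1}$.*

*Proof.* Let $P_i$ generate translations along the $i$-th axis, and let $\Omega_i$ generate rotations about it. Put $t=\sqrt{\ell(\ell+1)}$ and

$$N_\pm(f)=\sum_i\|(\Omega_i\pm tP_i)f\|^2.$$

Let $f$ be a Schwartz field and let $X$ lie in the Lie algebra. The difference quotients of $\Phi f$ along $X$ are bounded. So $\Phi f$ lies in the domain of $X$, and $\|Xf\|\le\|X\Phi f\|\le C\|Xf\|$.

Each scalar channel $F$ of $\Phi f$ satisfies $(x\times\nabla F)\cdot\nabla F=0$. Hence $N_+(\Phi f)=N_-(\Phi f)$, and therefore

$$N_\pm(f)\le C^2N_\mp(f).$$

Adding real and imaginary parts extends this inequality to complex $f$.

Now take $\hat f(\xi)=\beta(|\xi|)\,\Pi_\xi v$, where $\beta\in C_c^\infty(0,\infty)$ and $v\ne0$. Here $\Pi_\xi$ projects onto the line of weight $\ell$ for rotations about $\xi$. Normalise so that $\|f\|=1$.

The map $v\mapsto f$ intertwines rotations, so $\sum_i\|\Omega_if\|^2=t^2$. Since $\nabla\cdot(x\times\nabla)=0$, the operator $\sum_iP_i\Omega_i$ is the multiplier $\pm i\,\mathrm d\rho(\xi)$, which acts on $\hat f$ as $\pm\ell|\xi|$. As $\beta$ concentrates at $1$, the two numbers $N_\pm(f)$ therefore tend to $2t^2+2t\ell$ and $2t^2-2t\ell$ in some order. Hence

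$$C^2\ge\frac{t+\ell}{t-\ell}=\big(\sqrt\ell+\sqrt{\ell+1}\big)^2.\qquad∎$$

### 5.4 Convolutions, implicit kernels and relative position attention

Finally we show that the maps of Theorem 3.1 lie beyond the usual architectures. Call a layer $\Psi$ on $\mathbb Z^d$ *short-range* if $\Psi0=0$ and there is a non-negative $w\in\ell^1(\mathbb Z^d)$ such that

$$|\Psi f(x)-\Psi f'(x)|\le\sum_tw(t)\,|f(x+t)-f'(x+t)|$$

for all $f,f'$ in an $\ell^2$ neighbourhood of zero. This class contains:

- locally Lipschitz pointwise activations, such as ReLU;
- convolutions with locally Lipschitz feature-dependent kernels of finite range;
- softmax attention with an additive relative position bias whose exponential is summable.

Constant offsets can be removed by subtracting each layer's response to the zero input.

**Proposition 5.6.** *Let $c'<c<\infty$. Let $\Psi:\ell^2(\mathbb Z^d)^c\to\ell^2(\mathbb Z^d)^{c'}$ be a finite composition of bounded convolution operators and short-range layers, each with finitely many channels. Then*

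$$\inf_{f\ne f'}\frac{\|\Psi f-\Psi f'\|}{\|f-f'\|}=0.$$

*Proof.* Let $\Lambda$ be a large cube and let $\Pi$ be multiplication by its indicator. The outputs of all layers are Lipschitz functions of the input on a fixed neighbourhood of zero. Restrict them to inputs supported in $\Lambda$. By Rademacher's theorem for maps into Hilbert space, they have derivatives $T_j$ at a common point of that neighbourhood. The norms $\|T_j\|$ are bounded independently of $\Lambda$.

We claim that $\|(1-\Pi)T_j\|_{\mathrm{HS}}^2=o(|\Lambda|)$, and argue by induction on $j$. For the input layer the left side is zero. For a convolution $K$, whose kernel $\kappa$ is square summable, the induction step follows from

$$\|(1-\Pi)K\Pi\|_{\mathrm{HS}}^2=\sum_t\|\kappa(t)\|_{\mathrm{HS}}^2\,|(\Lambda+t)\setminus\Lambda|=o(|\Lambda|).$$

For a short-range layer, let $h_j(x)$ be the Hilbert–Schmidt norm of $u\mapsto[T_ju](x)$. It is bounded independently of $x$ and $\Lambda$. Minkowski's inequality gives $h_{j+1}(x)\le\sum_tw(t)h_j(x+t)$, and so

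$$\|h_{j+1}\|_{\ell^2(\mathbb Z^d\setminus\Lambda)}\le\sum_tw(t)\Big(\|h_j\|_{\ell^2(\mathbb Z^d\setminus\Lambda)}+\|h_j\|_\infty|\Lambda\setminus(\Lambda+t)|^{1/2}\Big)=o(|\Lambda|^{1/2}).$$

This proves the claim.

Let $T$ be the derivative of the final output. The kernel of $\Pi T$ has dimension at least $(c-c')|\Lambda|\ge|\Lambda|$. It therefore contains a unit vector $u$ with

$$\|Tu\|^2\le\|(1-\Pi)T\|_{\mathrm{HS}}^2/|\Lambda|=o(1).\qquad∎$$

## 6 Conclusions and future work

We have shown that the rank function is a complete invariant of $C_0$ feature spaces under almost isometric non-linear equivariant maps. For Euclidean steerable features, multiplicities disappear, and only the set of types of a generic stabiliser remains. On a lattice, operators of the general form (1) can merge channels with arbitrarily small distortion, while no finite stack of the familiar layers can do so with any finite distortion.

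The construction is an existence proof. It uses infinitely many flows and gives no useful bound on computational cost. On a finite grid, dimension rules out an exact analogue, so a quantitative version would have to relate the distortion to the amount of padding.

We have also not classified feature spaces at large finite distortion, except where there is only one class. In particular, we do not know whether vector fields on $\mathbb R^3$ admit any bi-Lipschitz $SE(3)$-equivariant encoding by scalar fields. By Proposition 5.5, its distortion would be at least $1+\sqrt2$.

## A Uniform approximation of matrix coefficients

Voiculescu's theorem approximates matrix coefficients over $\mathbb C$ and on compact subsets of $G$. Lemma 4.7 requires an approximation over $\mathbb R$ and on all of $G$.

For linear maps $X,X'$ from finite-dimensional spaces into $\mathcal K$, write $\Gamma[X,X'](g)=X^*gX'$. Let $\Gamma_0$ be the Gram function of the inclusion $E_0\subset\mathcal H$. We will use the following fact repeatedly: if $X_n\to0$ weakly, then $\Gamma[X,X_n]$ and $\Gamma[X_n,X]$ tend to zero uniformly on compact sets, for each fixed $X$.

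*Proof of Lemma 4.7.* We may assume that $E_0\ne0$.

**Step 1: complex copies.** Suppose that $a_{\mathcal K}+z$ is compact, where $a\in C^*(G)$ and $z\in\mathbb C$. Then $ab+zb\in I_{\mathcal K}$ for every $b\in C^*(G)$, so $(a_{\mathcal H}+z)b_{\mathcal H}=0$. By non-degeneracy, $a_{\mathcal H}+z=0$. Thus $a_{\mathcal K}+z\mapsto a_{\mathcal H}+z$ is a well-defined unital representation that vanishes on compact operators.

Apply Theorem 2.5 to the sum of infinitely many copies of this representation. Restrict $U_n$ to a copy of $\mathcal H_{\mathbb C}$ far enough along the sum. This gives isometries $W_n:\mathcal H_{\mathbb C}\to\mathcal K_{\mathbb C}$ that tend weakly to zero on $E_0$ and satisfy

$$\|a_{\mathcal K}W_n-W_na_{\mathcal H}\|\to0.$$

The convergence is uniform for $a$ in compact subsets of $L^1(G)$. This applies in particular to the left translates of one function by a compact subset of $G$. It follows that

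$$\|gW_nx-W_ngx\|\to0\quad\text{uniformly for }g\text{ in compact sets}, \tag{10}$$

first for $x=a_{\mathcal H}x'$ and then, by density, for all $x$.

**Step 2: real copies.** Write $W_n|_{E_0}=X_n'+iX_n''$, with real contractions $X_n',X_n''$ that tend weakly to zero. By (10),

$$\Gamma[X_n',X_n']+\Gamma[X_n'',X_n'']\to\Gamma_0$$

uniformly on compact sets. Also by (10), $\|gW_nx-W_nx\|\le\|gx-x\|+o(1)$ uniformly near $e$, so both summands form equicontinuous sequences. After passing to a subsequence, each summand converges uniformly on compact sets.

Put $X_n=X_n'+X_{n'}''$, with $n'\ge n$ so large that the cross terms are at most $1/n$ on the $n$-th set of a compact exhaustion of $G$. Then $\|X_n\|\le2$ and $X_n\to0$ weakly. Moreover $\Gamma[X_n,X_n]\to\Gamma_0$ uniformly on compact sets.

**Step 3: uniformity on $G$.** Fix $N\ge1$, let $Z_0$ be the inclusion $F\subset\mathcal K$, and put $K_0=\{e\}$. We choose $Z_1,\dots,Z_N$ among the $X_n$, together with compact sets $K_0\subset K_1\subset\dots\subset K_N$. For $(i,j)\neq(0,0)$ and $l=\max(i,j)$, we require

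$$\big\|\Gamma[Z_i,Z_j](g)-\delta_{ij}\Gamma_0(g)\big\|\le N^{-2}\qquad\text{unless }g\in K_l\setminus K_{l-1}.$$

At stage $l$, first take $Z_l$ far enough along the sequence to obtain the bound on $K_{l-1}$. Then use the $C_0$ property to choose $K_l$ so that the bound holds outside $K_l$.

The identity lies in none of the shells $K_l\setminus K_{l-1}$. Evaluating at $e$ therefore gives $\|Z_1+\dots+Z_l\|^2\le2N$ for all $l\le N$.

Put $Z=N^{-1/2}(Z_1+\dots+Z_N)$. Any $g$ lies in at most one shell, say the $l$-th. Among the errors with $i,j\ge1$, those with $\max(i,j)=l$ have a sum of norm at most $4\sqrt{2N}+5$. The remaining ones have a sum of norm at most $1$. The errors with $i=0$ are bounded in the same way. Hence

$$\|\Gamma[Z,Z]-\Gamma_0\|_\infty\le\frac{4\sqrt{2N}+6}N,\qquad\|\Gamma[Z_0,Z]\|_\infty\le\frac3{\sqrt N}.$$

Finally, let $\tilde Z$ be $Z$ followed by the orthogonal projection onto $F^\perp$. Evaluating these bounds at $e$ shows that, for large $N$, the isometry

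$$V_N=\tilde Z(\tilde Z^*\tilde Z)^{-1/2}$$

is defined and satisfies $\|V_N-Z\|\to0$. The maps $V_N$ have the required properties. ∎
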